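# A Direct Proof of Cost Recovery for Fully Convex Lagrangians with Persistent Hamiltonian Trajectories

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Let $L:\mathbb R^n\times\mathbb R^n\to(-\infty,\infty]$ be a proper, lsc and jointly convex Lagrangian. It propagates an initial cost $f:\mathbb R^n\to(-\infty,\infty]$ forward in time through the value function

$$V_f(\tau,\xi)=\inf\{f(x(0))+J_\tau(x)\mid x(\tau)=\xi\},\qquad J_\tau(x)=\int_0^\tau L(x(t),\dot x(t))\,dt. \tag{1}$$

The infimum is over arcs, that is, absolutely continuous functions $x:[0,\tau]\to\mathbb R^n$. Since $L$ is lsc and has an affine minorant, $J_\tau(x)$ is well defined in $(-\infty,\infty]$.

Goebel and Rockafellar [3] asked whether this propagation can be undone. For proper, lsc and convex $f_1,f_2$, is it true that

$$V_{f_1}(\tau,\cdot)=V_{f_2}(\tau,\cdot)\quad\Longrightarrow\quad f_1=f_2\,? \tag{2}$$

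When $L$ is a coercive function of the velocity alone, this is the cancellation rule for inf-convolution. Their main result [3, Theorem 3.2 and Corollary 3.3] establishes (2) under growth conditions on $L$, provided that no Hamiltonian trajectory escapes to infinity on $[0,\tau]$. It does so by means of the recovery formula

$$f^*(\eta)=\sup_\xi\{K(\tau,\xi,\eta)-V_f(\tau,\xi)\}. \tag{3}$$

Here $f^*$ is the conjugate of $f$, and the dualizing kernel $K(\cdot,\cdot,\eta)$ is the value function for the linear initial cost $\langle\eta,\cdot\rangle$.

The proof in [3] combines a biconjugacy lemma for general coupling functions with the duality theory of Rockafellar and Wolenski [8], [9]. From that theory it takes the finiteness and convex-concave structure of $K$, an envelope representation of $V_f$, and a description of the subgradients of $K$. Later, Misztela and Plaskacz [4, Section 5.3] used a version of the maximum principle to reconstruct finite convex initial costs from backward viscosity solutions. Their concave-convex Hamiltonians satisfy global Lipschitz-type bounds, which exclude, for instance, $H(x,y)=|y|^2/2$.

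We prove (2) and (3), under the same no-escape hypothesis, with none of this machinery. Let $\ell$ be an affine minorant of $f_1$ and let $a$ be any point. Follow a Hamiltonian trajectory $(x,y)$ from $(a,\nabla\ell)$ up to time $\tau$. The arc $x$ is optimal for the initial cost $\ell$, and it is at least admissible for the initial cost $f_2$. If the two value functions agree at $x(\tau)$, this gives

$$\ell(a)+J_\tau(x)\le f_2(a)+J_\tau(x).$$

The finite number $J_\tau(x)$ cancels, so $f_1\le f_2$, and (2) follows by symmetry. The same comparison, applied to affine costs, yields (3).

The ingredients are classical. The existence of Hamiltonian trajectories and their optimality go back to Rockafellar [6], [7], and the reduction to affine minorants already appears in [3, Lemma 2.3]. The simplification consists in testing both value functions on one arc, so that no properties of $V_f$ or $K$ need to be established. The only tools we quote are textbook facts on convex functions and Peano's theorem for differential inclusions, which [3] also uses. As a by-product, the growth conditions on $L$ can be replaced by finiteness of the Hamiltonian, and (3) holds without convexity or semicontinuity of $f$.

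Section 2 proves the two facts about trajectories that we need. Section 3 contains the comparison and its consequences.

## 2 Hamiltonian trajectories and optimal arcs

The Hamiltonian associated with $L$ is

$$H(x,y)=\sup_v\{\langle y,v\rangle-L(x,v)\}. \tag{4}$$

**Assumption 2.1** (standing assumption). *The Lagrangian $L$ is proper, lsc and convex, and $H$ is finite everywhere.*

This covers the setting of [3]. Condition (A1) there is our hypothesis on $L$. Condition (A2) requires, among other things, that $L(x,\cdot)$ be finite somewhere for each $x$, which gives $H>-\infty$. Condition (A3) bounds each $L(x,\cdot)$ from below by a function that is itself bounded below and superlinear, which gives $H<\infty$.

The function $H(x,\cdot)$ is convex, being the conjugate of $L(x,\cdot)$. The function $H(\cdot,y)$ is concave, because $-H(\cdot,y)$ arises by minimizing a jointly convex function over $v$. We write $\partial_yH$ and $\tilde\partial_xH$ for the corresponding sets of subgradients and supergradients. A *Hamiltonian trajectory* is a locally absolutely continuous pair $(x,y)$ satisfying

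$$\dot x(t)\in\partial_yH(x(t),y(t)),\qquad -\dot y(t)\in\tilde\partial_xH(x(t),y(t))\qquad\text{for almost all }t. \tag{5}$$

It *escapes to infinity on $[0,\tau]$* if it is defined on $[0,T)$ for some $T\in(0,\tau]$ and $|(x(t),y(t))|\to\infty$ as $t\uparrow T$.

We use the following standard facts.

- **(F1)** A proper, lsc and convex function $\varphi$ is the supremum of its affine minorants. If $v\in\partial\varphi^*(y)$, then $\varphi(v)=\langle y,v\rangle-\varphi^*(y)$. See [5, Theorems 12.1 and 23.5].
- **(F2)** A finite concave-convex function on $\mathbb R^n\times\mathbb R^n$ is Lipschitz on bounded sets, and its partial subdifferentials are nonempty, compact and convex. See [5, Theorems 35.1 and 23.4].
- **(F3)** (Peano's theorem.) Let $\Phi:\mathbb R^d\rightrightarrows\mathbb R^d$ be locally bounded, with closed graph and nonempty convex values. If $m\ge1$ bounds $\Phi$ on the closed unit ball around $z_0$, then $\dot z\in\Phi(z)$, $z(0)=z_0$ has a solution on $[0,1/m]$ that stays in this ball. See [2, §7, Theorem 1], and also [1, Chapter 2].

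The first lemma is the usual continuation argument for differential equations.

**Lemma 2.2** (existence of trajectories). *Let Assumption 2.1 hold, and suppose that no Hamiltonian trajectory escapes to infinity on $[0,\tau]$. Then every point of $\mathbb R^n\times\mathbb R^n$ is the initial point of a Hamiltonian trajectory on $[0,\tau]$.*

**Proof.** Write (5) as $\dot z\in\Phi(z)$ with $z=(x,y)$. By (F2), $\Phi$ has nonempty convex values and is bounded on bounded sets. Its graph is closed because $H$ is continuous, so the subgradient inequalities pass to limits.

Choose a finite nondecreasing function $m\geq 1$ such that $m(r)$ bounds $\Phi$ on the ball $|z|\le r+1$. Starting from the given point at $t_0=0$, apply (F3) repeatedly to extend a solution over $[t_k,t_{k+1}]$, with

$$t_{k+1}=t_k+1/m(|z(t_k)|),\qquad |z(t)-z(t_k)|\le1\ \text{ for }t\in[t_k,t_{k+1}].$$

If some $t_k\ge\tau$, we are done. Otherwise $t_k\uparrow T\le\tau$, which forces $m(|z(t_k)|)\to\infty$ and hence $|z(t_k)|\to\infty$. Then $|z(t)|\to\infty$ as $t\uparrow T$, contrary to the hypothesis. □

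The second lemma is the classical sufficient condition for optimality in convex problems [6], [7].

**Lemma 2.3** (optimality for affine costs). *Let Assumption 2.1 hold. Let $(x,y)$ be a Hamiltonian trajectory on $[0,\tau]$, and let $\ell$ be an affine function with gradient $y(0)$. Then $J_\tau(x)$ is finite and*

$$V_\ell(\tau,x(\tau))=\ell(x(0))+J_\tau(x).$$

**Proof.** Let $u$ be any arc with $u(\tau)=x(\tau)$. For almost all $t$,

$$\begin{aligned}
L(x,\dot x)&=\langle y,\dot x\rangle-H(x,y)&&\text{by (F1) and the first inclusion in (5)},\\
L(u,\dot u)&\ge\langle y,\dot u\rangle-H(u,y)&&\text{by (4)},\\
H(x,y)-H(u,y)&\ge\langle\dot y,u-x\rangle&&\text{by the second inclusion in (5)}.
\end{aligned}$$

The right side of the first line is integrable, since $H$ is continuous, so $J_\tau(x)$ is finite. Together, the three lines give

$$L(u,\dot u)-L(x,\dot x)\ \ge\ \langle y,\dot u-\dot x\rangle+\langle\dot y,u-x\rangle\ =\ \frac{d}{dt}\langle y,u-x\rangle .$$

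Integrating and using $u(\tau)=x(\tau)$, we obtain

$$J_\tau(u)-J_\tau(x)\ge-\langle y(0),u(0)-x(0)\rangle=\ell(x(0))-\ell(u(0)).$$

Thus $x$ attains the infimum that defines $V_\ell(\tau,x(\tau))$. □

## 3 Cost recovery by comparison of arcs

It is clear from (1) that a smaller initial cost has a smaller value function. The following converse contains all the recovery statements.

**Theorem 3.1** (comparison backward in time). *Let Assumption 2.1 hold, let $\tau>0$, and suppose that no Hamiltonian trajectory escapes to infinity on $[0,\tau]$. Let $g$ be proper, lsc and convex, and let $f:\mathbb R^n\to(-\infty,\infty]$ be arbitrary. Then*

$$V_g(\tau,\cdot)\le V_f(\tau,\cdot)\quad\Longleftrightarrow\quad g\le f .$$

**Proof.** Only the forward implication needs proof. Take an affine function $\ell\le g$ and a point $a\in\mathbb R^n$. Lemma 2.2 provides a Hamiltonian trajectory $(x,y)$ on $[0,\tau]$ starting at $(a,\nabla\ell)$. Put $\xi=x(\tau)$. Then

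$$\ell(a)+J_\tau(x)=V_\ell(\tau,\xi)\le V_g(\tau,\xi)\le V_f(\tau,\xi)\le f(a)+J_\tau(x).$$

The equality is Lemma 2.3, and the last inequality holds because $x$ is admissible in (1). Since $J_\tau(x)$ is finite, $\ell(a)\le f(a)$. Taking the supremum over $\ell$ gives $g(a)\le f(a)$, by (F1). □

To state the recovery formula, we interpret a difference of two equal infinities as $-\infty$. For extended reals $\alpha,\beta$ and real $c$, the inequality $\alpha-\beta\le c$ is then equivalent to $\alpha-c\le\beta$. In the setting of [3] this convention never comes into play, because $K$ is finite there [9].

**Theorem 3.2** (recovery formula). *Let Assumption 2.1 hold, let $\tau>0$, and suppose that no Hamiltonian trajectory escapes to infinity on $[0,\tau]$. Then for every $f:\mathbb R^n\to(-\infty,\infty]$ and every $\eta\in\mathbb R^n$,*

$$f^*(\eta)=\sup_\xi\{K(\tau,\xi,\eta)-V_f(\tau,\xi)\}.$$

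**Proof.** For real $c$, the initial cost $\langle\eta,\cdot\rangle-c$ has value function $K(\cdot,\cdot,\eta)-c$. By the definition of $f^*$ and Theorem 3.1,

$$f^*(\eta)\le c\iff\langle\eta,\cdot\rangle-c\le f\iff K(\tau,\cdot,\eta)-c\le V_f(\tau,\cdot).$$

The two sides of the formula therefore have the same real upper bounds, so they are equal. □

**Corollary 3.3** (cancellation). *Let Assumption 2.1 hold, and suppose that no Hamiltonian trajectory escapes to infinity in finite time. For proper, lsc and convex $f_1$ and $f_2$, the following are equivalent:*

*(a) $f_1=f_2$;*

*(b) $V_{f_1}(\tau,\cdot)=V_{f_2}(\tau,\cdot)$ for every $\tau\ge0$;*

*(c) $V_{f_1}(\tau,\cdot)=V_{f_2}(\tau,\cdot)$ for some $\tau\ge0$.*

**Proof.** Clearly (a) implies (b), and (b) implies (c). Assume (c). If $\tau=0$, it is the same statement as (a). If $\tau>0$, Theorem 3.1 gives both $f_1\le f_2$ and $f_2\le f_1$. □

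Theorem 3.2 and Corollary 3.3 contain the results with the same numbers in [3], so the criteria in [3, Section 4] that rule out escape apply to them as well. We close with an example showing that the present assumptions are strictly weaker.

**Example 3.4** (recovery with an infinite kernel). For $n=1$, let $L(x,v)=v^2/2$ when $v\ge e^{-x}$, and $L(x,v)=\infty$ otherwise. Then

$$H(x,y)=\tfrac12y^2-\tfrac12\big(\max\{0,e^{-x}-y\}\big)^2,$$

so Assumption 2.1 holds. The system (5) reads

$$\dot x=\max\{y,e^{-x}\},\qquad \dot y=-e^{-x}\max\{0,e^{-x}-y\}.$$

Along a trajectory $x$ increases, so $e^{-x(t)}\le b:=e^{-x(0)}$. Hence $|\dot x|\le b+|y|$ and $|\dot y|\le b(b+|y|)$, and Gronwall's inequality excludes escape in finite time. All results of this section therefore apply.

On the other hand, condition (A2) of [3] requires the least admissible speed to grow at most linearly in $|x|$, whereas here it equals $e^{-x}$. Moreover, any arc of finite cost satisfies $\frac{d}{dt}e^{x(t)}\ge1$ almost everywhere. Thus $K(\tau,\xi,\eta)=\infty$ whenever $e^\xi\le\tau$, and the finite kernel on which the argument of [3] relies is not available.
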